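# Stationary at Every State: Tight Iteration Complexity of Action-Constrained Reinforcement Learning via Epoch-Based Frank-Wolfe Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Frank-Wolfe policy optimization (FWPO) improves a deterministic policy state by state while keeping all actions feasible. Lin et al. (2021) proved that on a finite state space its best Frank-Wolfe gap is $O(T^{-1/2})$ after $T$ policy evaluations. Later guarantees for policy mirror descent allow general state spaces, but may select a different iterate for each state. We propose an epoch-based variant of FWPO that returns one policy that is nearly stationary at every state. Under the assumptions of Lin et al., it improves the rate to $O(1/T)$ and still uses $O(\epsilon^{-2})$ Frank-Wolfe steps per state to reach accuracy $\epsilon$. On an arbitrary state space, with $\ell$ steps per state between evaluations, it needs
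$$O\Big(\Big(1+\frac{KH}{\epsilon}\Big)\Big(1+\frac{\Lambda H}{\ell\epsilon^2}\Big)\Big)$$
iterations. Here $H$ is the effective horizon, $\Lambda$ is the curvature of the $Q$-function, and $K$ measures the coupling between states. We prove a matching lower bound for all randomized state-wise first-order algorithms, without logarithmic loss. In particular, the optimal state-count-independent complexity with one step per iteration is $\Theta(\epsilon^{-3})$.

## 1 Introduction

Many control problems restrict the actions available at each state, for example through capacity or torque limits. For such problems, Lin et al. (2021) introduced FWPO, which alternates policy evaluation with one Frank-Wolfe step at every state. Their main result, Proposition 2, states that the policies improve monotonically and that
$$\sum_{k=0}^\infty\mathcal G_k^2\le\frac{2LD_{\max}^2}{(1-\gamma)^3\mu_{\min}^2},\qquad \bar{\mathcal G}_T:=\min_{k\le T}\mathcal G_k=O(T^{-1/2}).\tag{1}$$
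Here $\mathcal G_k$ is the Euclidean norm of the state-wise Frank-Wolfe gaps, $L$ is a smoothness constant of the objective, and $D_{\max}$ bounds the diameters of the feasible sets. The smallest restart probability $\mu_{\min}$ is at most $1/M$ when there are $M$ states.

For policy mirror descent (PMD), Ju and Lan (2022) removed the dependence on the state distribution. They showed that each state $s$ has an iterate $\bar k(s)\le T$ whose gap at $s$ is $O(T^{-1/2})$. The nonconvex guarantee of Gao et al. (2026) also has a state-dependent index. Splicing these iterates into one policy changes the $Q$-function, so the spliced policy does not inherit the guarantee.

A toy example shows that this limitation belongs to the algorithms themselves. Take absorbing states $0,\dots,M-1$, actions in $[0,1]$, and reward $a^2/2$. The gap at action $a$ is $a(1-a)$. FWPO, with learning rate proportional to the gap, applies the map $a\mapsto a+\min\{1,\eta a(1-a)\}(1-a)$. Euclidean PMD with step $\eta<1$ applies $a\mapsto\min\{1,a/(1-\eta)\}$. Both maps are continuous and fix $0$ and $1$. We can therefore initialize state $k$ so that its action at iteration $k$ is $1/2$. Each of the first $M$ policies then has gap $1/4$ at some state.

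Our algorithm avoids this behavior in two ways:

- It freezes a state once its gap is small, and releases all states together at the end of an epoch.
- It allows several Frank-Wolfe steps on the same critic, which separates the number of policy evaluations from the number of steps.

**Our Contributions.**

- Under the assumptions behind (1), we improve the rate to $\bar{\mathcal G}_T=O(1/T)$ in the number of policy evaluations. With summable tolerances, we obtain $\sum_k\mathcal G_k<\infty$. Feasibility and monotone improvement are retained (Corollary 1).
- On general state spaces, we bound the number of iterations needed for one policy to have gap at most $\epsilon$ everywhere. The bound uses an $L^q$ coupling condition and holds for every step budget $\ell$ (Proposition 1).
- When $\Lambda$ is at least a constant multiple of $H$ and $\epsilon$ is small, we show that this bound is optimal in $\epsilon,H,\Lambda,K$ and $\ell$ simultaneously. Under sup-norm coupling alone, no bound independent of the number of states exists (Proposition 3 and Corollary 2).
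- In the same regime, we determine the optimal form of (1) for methods with one step per iteration. Reaching $\mathcal G_k\le\epsilon$ takes $\Theta(M\Lambda H/\epsilon^2)$ iterations (Proposition 2 and Corollary 2).

## 2 Preliminaries

Consider a discounted Markov decision process (MDP) $(\mathcal S,\mathcal A,p,r,\gamma)$ with $\mathcal A\subseteq\mathbb R^N$ and rewards in $[0,1]$. Set $H:=1/(1-\gamma)$. Each state has a nonempty compact convex feasible set $\mathcal C(s)\subseteq\mathcal A$. A *policy* is a measurable map $\pi$ with $\pi(s)\in\mathcal C(s)$ for all $s$. Its value functions take values in $[0,H]$ and satisfy
$$Q^\pi(s,a)=r(s,a)+\gamma\int V^\pi(s')\,p(ds'|s,a),\qquad V^\pi(s)=Q^\pi(s,\pi(s)).$$
We write $\pi'\ge\pi$ when $V^{\pi'}\ge V^\pi$ pointwise.

As in (1), policy evaluation is exact. For uncountable $\mathcal S$, we assume that the model and its action gradients are jointly measurable and that linear maximizers over $\mathcal C(s)$ are selected measurably.

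**Notations.** The gradient $\nabla Q^\pi$ is taken in the action. We use $\|\cdot\|$ for the Euclidean norm and its operator norm, and $(u)_+:=\max\{u,0\}$.

### 2.1 Frank-Wolfe Gaps

The state-wise gap and the *uniform gap* of a policy are
$$g^\pi(s):=\max_{c\in\mathcal C(s)}\langle\nabla Q^\pi(s,\pi(s)),c-\pi(s)\rangle,\qquad\mathcal G_{\max}(\pi):=\sup_s g^\pi(s).$$
If $|\mathcal S|=M$, the effective gap of Lin et al. is $\mathcal G(\pi):=(\sum_sg^\pi(s)^2)^{1/2}$, and $\mathcal G_k=\mathcal G(\pi_k)$. The two gaps satisfy $\mathcal G_{\max}\le\mathcal G\le\sqrt M\,\mathcal G_{\max}$.

### 2.2 Regularity Assumptions

Lin et al. work with $M<\infty$ states under the following conditions.

**(A1)** The reward has an $L_r$-Lipschitz gradient in the action.

**(A2)** Each $p(s'|s,\cdot)$ is twice differentiable, and its gradient is $L_p$-Lipschitz with norm less than $C_p$.

We use two weaker conditions that make sense on any state space. Both are required for all policies $\pi,\pi'$, all states $s$, and all $a,c\in\mathcal C(s)$.

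**(B1) Curvature.** The function $Q^\pi(s,\cdot)$ is differentiable, and for a constant $\Lambda>0$ and all $\alpha\in[0,1]$,
$$Q^\pi(s,a+\alpha(c-a))\ge Q^\pi(s,a)+\alpha\langle\nabla Q^\pi(s,a),c-a\rangle-\tfrac12\Lambda\alpha^2.$$

**(B2) Coupling.** For a probability measure $\nu$ on $\mathcal S$ and constants $q\in[1,\infty)$ and $K\ge0$,
$$|\langle\nabla Q^{\pi'}(s,a)-\nabla Q^\pi(s,a),c-a\rangle|\le K\|V^{\pi'}-V^\pi\|_{L^q(\nu)}.$$

**Lemma 1.**

(i) *Assumptions (A1)-(A2) imply (B1)-(B2) with $q=1$, uniform $\nu$, and*
$$\Lambda=(L_r+\gamma HML_p)D_{\max}^2,\qquad K=\gamma MC_pD_{\max}.$$
*Any larger constants are also valid.*

(ii) *Suppose $p(\cdot|s,a)$ has a density $\bar p$ with respect to $\nu$, and differentiation in $a$ passes under the integral. Let $1/q+1/q'=1$. If $\|\langle\nabla_a\bar p(\cdot|s,a),c-a\rangle\|_{L^{q'}(\nu)}\le K$ for all $s,a,c$, then (B2) holds.*

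Appendix A.1 contains the proof.

## 3 Epoch-Based Frank-Wolfe Policy Optimization

We first present the algorithm and its guarantee on general state spaces. We then specialize to the setting of (1).

### 3.1 Epoch-Based FWPO With General State Spaces (EFWPO)

**Algorithm 1: EFWPO**

*Input:* a policy $\pi_0$, a step budget $\ell\in\{1,2,\dots,\infty\}$, and tolerances $\delta_1,\delta_2,\ldots\in(0,\Lambda]$.

Set $k=0$. For each epoch $e=1,2,\dots$:

1. Mark every state as active.
2. Evaluate $\pi_k$.
3. At each state $s$, set $a=\pi_k(s)$. While $s$ is active and has made fewer than $\ell$ steps in this iteration:
   - Compute $c\in\arg\max_{c'\in\mathcal C(s)}\langle\nabla Q^{\pi_k}(s,a),c'\rangle$ and $g=\langle\nabla Q^{\pi_k}(s,a),c-a\rangle$.
   - If $g\le\delta_e$, freeze $s$.
   - Otherwise, make the step $a\leftarrow a+\min\{1,g/\Lambda\}(c-a)$.
4. Let $\pi_{k+1}(s)$ be the resulting action at each $s$, and increase $k$ by one.
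5. If some state is active, return to line 2. Otherwise, end the epoch with $\hat\pi_e:=\pi_k$.

One pass through lines 2-4 is an *iteration* and uses one policy evaluation. The algorithm does not need $K$, $q$, $\nu$, or a restart distribution.

**Proposition 1.** *Under (B1)-(B2), EFWPO has the following properties.*

(i) *All actions are feasible, and $\pi_{k+1}\ge\pi_k$ for all $k$. During the first $E$ epochs, each state makes at most $2\Lambda H/\min_{e\le E}\delta_e^2$ steps in total.*

(ii) *The uniform gaps satisfy*
$$\sum_{e=1}^\infty\big(\mathcal G_{\max}(\hat\pi_e)-\delta_e\big)_+^q\le(KH)^q.\tag{2}$$

(iii) *If $0<\epsilon\le2\Lambda$ and $\delta_e\equiv\epsilon/2$, then $\mathcal G_{\max}(\pi_k)\le\epsilon$ for some*
$$k\le\Big(1+\Big(\frac{2KH}{\epsilon}\Big)^q\Big)\Big(1+\frac{8\Lambda H}{\ell\epsilon^2}\Big).\tag{3}$$

*Proof sketch.* Each step at a state increases the value of that state, which bounds the length of an epoch. The gap of a frozen state can grow only through changes in the value function. By (B2), a single quantity bounds this growth at all states: the $L^q(\nu)$ norm of the epoch's value increment. These increments are nonnegative and sum to at most $H$ pointwise. Appendix A.2 gives the full proof.

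**Remark 1.** No test over all states is required. By (i), for a constant tolerance $\delta$ it suffices to run each epoch for $1+\lfloor2\Lambda H/(\ell\delta^2)\rfloor$ iterations. If $e$ is drawn uniformly from $\{1,\dots,E\}$, then (2) and Jensen's inequality give $\mathbb E[\mathcal G_{\max}(\hat\pi_e)]\le\delta+KHE^{-1/q}$. The supremum over states is inside this expectation.

### 3.2 Improved Rates With Finite State Spaces

When $\ell=\infty$, each epoch is a single iteration. Proposition 1 then strengthens (1) as follows.

**Corollary 1.** *Assume (A1)-(A2), take $\Lambda>0$ and $K$ from Lemma 1, and run EFWPO with $\ell=\infty$. The policies are feasible and non-decreasing, and*
$$\sum_{k=1}^\infty\mathcal G_k\le\sqrt M\Big(KH+\sum_{k=1}^\infty\delta_k\Big).$$
*For $\delta_k=\delta/k$ with $0<\delta\le\Lambda$, and every $T\ge1$,*
$$\min_{k\le T}\mathcal G_{\max}(\pi_k)\le\frac{2(KH+\delta)}T,\qquad\bar{\mathcal G}_T\le\frac{2\sqrt M(KH+\delta)}T.$$
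*With these tolerances, each state makes at most $2\Lambda HT^2/\delta^2$ steps in the first $T$ iterations.*

Accuracy $\epsilon$ thus costs $O(1/\epsilon)$ policy evaluations and $O(1/\epsilon^2)$ gradients and linear maximizations per state. The bound (1) gives $O(1/\epsilon^2)$ for both counts.

For comparison, we also record what FWPO achieves after changing only its learning rate.

**Proposition 2.** *Assume (B1) and $|\mathcal S|=M$. Suppose every state makes one Frank-Wolfe step per iteration, with learning rate $\min\{1,g^{\pi_k}(s)/\Lambda\}$. Then the policies are non-decreasing, and*
$$\sum_{k=0}^\infty\mathcal G_k^2\le2MH(\Lambda+H).$$

**Remark 2.** Proposition 2 is the telescoping argument of Ju and Lan (2022), applied to Frank-Wolfe steps and summed over states. We include it because Section 4 shows that it is optimal. For fixed model constants, its right-hand side has order $H^2$. With the smoothness constant derived by Lin et al., the right-hand side of (1) has order $H^6$.

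Both results are proved in Appendix A.3.

## 4 Matching Lower Bounds

### 4.1 State-Wise First-Order Algorithms

In generalized policy iteration, states are updated separately and exchange information through policy evaluation. We prove lower bounds in a more permissive model.

**Definition 1.** Let $\ell$ and $B$ be positive integers. An *$(\ell,B)$-algorithm* knows $\mathcal S$, $\gamma$ and the feasible sets, and has unlimited computation and shared randomness.

- A query at $(s,a)$, with $a\in\mathcal C(s)$, returns $r(s,a)$, the vector $p(\cdot|s,a)$, and their action gradients.
- An iteration has $\ell$ rounds. In each round, every state submits at most $B$ queries about itself.
- These queries may depend on all answers from earlier iterations, and on that state's answers from earlier rounds of the current iteration.
- The output is a policy that may depend on all answers.

When $\ell=1$, this covers every randomized first-order method that makes at most $B$ parallel queries per state in each iteration.

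EFWPO with finite $\ell$ is an $(\ell,1)$-algorithm with one additional iteration. It first queries the initial policy, and afterwards queries each new action on reaching it. The shared answers determine $V^{\pi_k}$. Together with the local answers, they determine every gradient that EFWPO uses.

### 4.2 Optimality of EFWPO

**Proposition 3.** *There are absolute constants $c_0\ge1$ and $c_1>0$ with the following property. Let*
$$\gamma\in[\tfrac12,1),\qquad\Lambda\ge c_0H,\qquad0<\epsilon\le10^{-4}H^2/\Lambda,\tag{4}$$
*and let $n,\ell,B$ be positive integers. For every $(\ell,B)$-algorithm that runs for fewer than*
$$c_1\,n\Big(1+\frac{\Lambda H}{\ell\epsilon^2}\Big)$$
*iterations, there is a finite MDP on which its output has $\mathcal G_{\max}>\epsilon$ with probability at least $3/4$. This MDP has the following properties.*

- *It satisfies (A1)-(A2), and it satisfies (B1) with constant $\Lambda$.*
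- *For every $q\in[1,\infty)$, it satisfies (B2) with $K=256(n-1)^{1/q}\epsilon/H$. It satisfies the sup-norm version of (B2) with $K=256\epsilon/H$.*
- *It has $O\big(n\log(n\ell B\Lambda H/\epsilon^2)\big)$ states.*

*Proof sketch.* The MDP has $n$ layers, and each state in a layer holds a hidden sign. Discovering the sign requires of order $\Lambda H/\epsilon^2$ adaptive rounds on a nonconcave function. That function is invisible until the action correlates with the signs of the previous layer, so the layers must be solved in order. Conversely, once a layer is stationary, its values encode its signs and push the next layer toward the region where the function is visible. Every uniformly stationary policy must therefore solve all layers. Appendix B gives the full proof.

**Corollary 2.** *Assume (4), fix any $B\ge1$, and require success probability at least $1/2$.*

(i) *Over finite MDPs satisfying (B1)-(B2), the optimal worst-case number of iterations of an $(\ell,B)$-algorithm for reaching $\mathcal G_{\max}\le\epsilon$ is*
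$$\Theta\Big(\Big(1+\Big(\frac{KH}\epsilon\Big)^q\Big)\Big(1+\frac{\Lambda H}{\ell\epsilon^2}\Big)\Big).$$
*The implied constants depend only on $q$.*

(ii) *If (B2) is assumed only in the sup norm and $K\ge256\epsilon/H$, no iteration bound independent of the size of the MDP exists.*

(iii) *Over MDPs with $M\ge4$ states satisfying (B1), the optimal worst-case number of iterations of a $(1,B)$-algorithm for reaching $\mathcal G\le\epsilon$ is $\Theta(M\Lambda H/\epsilon^2)$.*

**Remark 3.** For $q=1$ and $K>0$, the optimal rate for the uniform gap is $T^{-1/3}$ with one step per iteration and $T^{-1}$ with sufficiently many steps. These are worst-case statements in which the number of states and the action dimension may grow as $\epsilon$ decreases. We do not claim that $1/T$ is optimal when the number of states is fixed.

## 5 Related Work

Two lines of work are closest to this paper.

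The first studies state-wise policy optimization with continuous actions. Lin et al. (2021) introduced FWPO and the state-wise gaps used here. Later work on action constraints, such as Hung et al. (2025), reduces the cost of producing feasible actions. Ju and Lan (2022) proved global linear convergence of PMD for convex advantage functions in the cost formulation, and state-by-state stationarity for weakly convex ones. Their $O(1/T)$ bound in the weakly convex case concerns the one-step advantage, and yields a gap of order $T^{-1/2}$. Gao et al. (2026) gave a guarantee of the same type for policy dual averaging with an approximate actor.

Our Lemma 2 combines the telescoping argument of Ju and Lan with the step estimate of Lacoste-Julien (2016). Reusing an expensive oracle call across many linear maximizations is the idea behind conditional gradient sliding (Lan and Zhou, 2016). What we add is synchronized freezing and the simultaneous bound (2).

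The second line studies oracle lower bounds. Our single-state function adapts the randomly rotated chain of Carmon et al. (2020). Parallel oracle complexity goes back to Nemirovski (1994), and Zhou et al. (2025) proved tight bounds on adaptive rounds for finding stationary points in high dimension. For one smooth function, these results give the exponent $\epsilon^{-2}$. Johnson et al. (2023) used chain MDPs, in which improvement spreads one state at a time, to prove lower bounds for PMD. Our construction passes hidden information through the value function. This forces every algorithm in Definition 1 to solve many hard problems in sequence, and gives the exponent $\epsilon^{-(2+q)}$ when $\ell=1$.

## 6 Conclusion

Freezing states within epochs and reusing the critic improves the rate of Frank-Wolfe policy optimization from $T^{-1/2}$ to $1/T$ in the number of policy evaluations. It also produces one policy that is nearly stationary throughout a general state space. The resulting trade-off between evaluations and local steps is optimal among state-wise first-order algorithms in the regime (4). We leave open the best rate for a fixed number of states with many local steps, and the extension to sampled critics and neural policies.

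## Appendix A: Proofs of the Convergence Results

### A.1 Proof of Lemma 1

For (i), we have
$$\nabla Q^\pi(s,a)=\nabla_ar(s,a)+\gamma\sum_{s'}\nabla_ap(s'|s,a)V^\pi(s').$$
Since $0\le V^\pi\le H$, this gradient is $(L_r+\gamma HML_p)$-Lipschitz, as also shown by Lin et al. This gives (B1). Subtracting the same identity for $\pi$ and $\pi'$ bounds the left side of (B2) by
$$\gamma C_pD_{\max}\sum_{s'}|V^{\pi'}(s')-V^\pi(s')|=\gamma MC_pD_{\max}\|V^{\pi'}-V^\pi\|_{L^1(\nu)}.$$

For (ii), the left side of (B2) equals $\gamma\big|\int\langle\nabla_a\bar p,c-a\rangle(V^{\pi'}-V^\pi)\,d\nu\big|$. Hölder's inequality completes the proof. ∎

### A.2 Proof of Proposition 1

The *gain* of a step made at state $s$ in iteration $k$ is the resulting increase of $Q^{\pi_k}(s,\cdot)$.

**Lemma 2.** *Assume (B1). In EFWPO and in the method of Proposition 2, a step with gap $g$ has gain at least $g^2/(2\max\{g,\Lambda\})$. The policies are non-decreasing, and the gains of all steps at any one state sum to at most $H$.*

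*Proof.* By (B1), the gain is at least $\alpha g-\Lambda\alpha^2/2$, where $\alpha=\min\{1,g/\Lambda\}$. This equals $g^2/(2\Lambda)$ if $g\le\Lambda$. Otherwise it equals $g-\Lambda/2\ge g/2$.

In epoch $e$ of EFWPO, every step therefore gains at least $\delta_e^2/(2\Lambda)$. Since $Q^{\pi_k}\in[0,H]$, line 3 terminates even when $\ell=\infty$.

Let $\mathcal T$ be the Bellman operator of $\pi_{k+1}$. The gains are nonnegative, so
$$(\mathcal TV^{\pi_k})(s)=Q^{\pi_k}(s,\pi_{k+1}(s))\ge V^{\pi_k}(s)\quad\text{for all }s.$$
The operator $\mathcal T$ is a monotone contraction. Hence $V^{\pi_{k+1}}=\lim_j\mathcal T^jV^{\pi_k}\ge\mathcal TV^{\pi_k}$. It follows that $V^{\pi_{k+1}}(s)-V^{\pi_k}(s)$ is at least the total gain at $s$ in iteration $k$. Summing over $k$ proves the last claim. ∎

*Proof of Proposition 1.*

**For (i).** Each step is a convex combination of feasible actions. Monotonicity and the step count follow from Lemma 2, because a step in epoch $e$ gains at least $\delta_e^2/(2\Lambda)$.

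A state that is still active at the end of an iteration has made $\ell$ steps in that iteration. Consequently, epoch $e$ has at most
$$1+\frac{2\Lambda H}{\ell\delta_e^2}\tag{5}$$
iterations.

**For (ii).** Set $\hat\pi_0=\pi_0$ and $\Delta_e=V^{\hat\pi_e}-V^{\hat\pi_{e-1}}\ge0$. Fix a state $s$, and let $k$ be the iteration of epoch $e$ in which it freezes. Its action at that moment is $a=\hat\pi_e(s)$. Thus
$$\langle\nabla Q^{\pi_k}(s,a),c-a\rangle\le\delta_e\quad\text{for all }c\in\mathcal C(s).$$
Monotonicity gives $0\le V^{\hat\pi_e}-V^{\pi_k}\le\Delta_e$ pointwise. By (B2),
$$g^{\hat\pi_e}(s)\le\delta_e+K\|V^{\hat\pi_e}-V^{\pi_k}\|_{L^q(\nu)}\le\delta_e+K\|\Delta_e\|_{L^q(\nu)}.$$
The last expression does not depend on $s$. Therefore
$$\sum_e\big(\mathcal G_{\max}(\hat\pi_e)-\delta_e\big)_+^q\le K^q\int\sum_e\Delta_e^q\,d\nu\le K^q\int\Big(\sum_e\Delta_e\Big)^qd\nu\le(KH)^q.$$

**For (iii).** Let $E=1+\lfloor(2KH/\epsilon)^q\rfloor$. If $\hat\pi_1,\dots,\hat\pi_E$ all had uniform gap above $\epsilon$, the left side of (2) would exceed $E(\epsilon/2)^q>(KH)^q$. So one of them has uniform gap at most $\epsilon$. Multiplying $E$ by (5) gives (3). ∎

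### A.3 Proofs of Corollary 1 and Proposition 2

*Proof of Corollary 1.* Here $\hat\pi_k=\pi_k$. The first bound follows from (2) with $q=1$ and from $\mathcal G\le\sqrt M\,\mathcal G_{\max}$.

Now let $\delta_k=\delta/k$. At least $T/2$ indices satisfy $T/2<k\le T$, and each has $\delta_k\le2\delta/T$. By (2), one of them has $\mathcal G_{\max}(\pi_k)\le\delta_k+2KH/T$. This proves both rates. The remaining claims follow from Proposition 1(i). ∎

*Proof of Proposition 2.* Taking $\alpha=1$ in (B1) shows that every gap is at most $H+\Lambda/2$. By Lemma 2, the gain at $s$ in iteration $k$ is at least $g^{\pi_k}(s)^2/(2(\Lambda+H))$. Hence $\sum_kg^{\pi_k}(s)^2\le2H(\Lambda+H)$. Sum over $s$. ∎

## Appendix B: Proofs of the Lower Bounds

We construct a hard function for one state, connect copies of it in an MDP, and then bound what an algorithm can learn.

### B.1 A Hard Function for One State

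Let $\sigma(u)=u-\sin(2\pi u)/(2\pi)$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. This function is $C^2$, with $0\le\sigma'\le2$ and $|\sigma''|\le2\pi$. Define
$$\chi(z)=\sigma(2z-1),\qquad\rho(z)=\sigma\big((z+2)/4\big).$$
Both are nondecreasing and take values in $[0,1]$. We use these properties:

- $\chi=0$ on $(-\infty,\frac12]$ and $\chi=1$ on $[1,\infty)$.
- $\rho'\ge\frac14$ on $[-1,1]$, and $\rho(1)>0.9$.
- $\chi'(z)=\rho'(z)=0$ when $|z|\ge2$.

Let $U=(u_1,\dots,u_d)$ be orthonormal vectors in $\mathbb R^{N_0}$. For $x\in\mathbb R^{N_0}$, put $z_0=1$ and $z_\tau=4\sqrt d\,\langle u_\tau,x\rangle$. Define
$$f_U^{[t]}(x)=\frac1d\sum_{\tau=1}^t\chi(z_{\tau-1})\rho(z_\tau)-\|x\|^2,\qquad f_U=f_U^{[d]}.$$
For $v\le1$, let
$$\psi_-(v)=\frac1{8(2-v)},\qquad\psi_+(v)=\psi_-(v)+\frac78\sigma(6v-1).$$
Finally, set $F_{U,\pm}=\psi_\pm\circ f_U$.

**Lemma 3.**

(a) *We have $0\le F_{U,-}\le\frac18$ and $0\le F_{U,+}\le1$. Wherever $f_U\ge\frac13$, we have $F_{U,+}\ge\frac78$. The gradients and Hessians of $F_{U,\pm}$ are bounded in norm by an absolute constant $A$.*

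(b) *If $R\ge1$, $\|x\|\le R$ and $f_U(x)<\frac13$, then*
$$\max_{\|x'\|\le R}\langle\nabla F_{U,\pm}(x),x'-x\rangle\ge\frac1{500}\min\Big\{\frac R{\sqrt d},\frac1{R^2}\Big\}.$$

(c) *Suppose $1\le t\le d/6$ and $z_\tau<\frac12$ for all $\tau\ge t$. Then, on a neighborhood of $x$, we have $f_U\le\frac16$ and $F_{U,+}=F_{U,-}=\psi_-\circ f_U^{[t]}$.*

*Proof.* Write $f=f_U$ and $\Sigma(z)=\sum_{\tau=1}^d\chi(z_{\tau-1})\rho(z_\tau)$. Since $0\le\Sigma\le d$,
$$1+\|x\|^2\le2-f(x)\le2+\|x\|^2.\tag{6}$$

**For (a).** The bounds on the values follow from the definitions and $f\le1$.

Each partial derivative of $\Sigma$ lies in $[0,4.5]$. Its Hessian is tridiagonal, with absolute row sums at most $8\pi+\pi/8+4<30$. Hence
$$\|\nabla f\|^2\le(18+2\|x\|)^2\le328(1+\|x\|^2),\qquad\|\nabla^2f\|\le482.$$
There is an absolute constant $A_0$ such that $|\psi_\pm'(v)|$ and $|\psi_\pm''(v)|$ are at most $A_0/(2-v)$ for all $v\le1$. This is immediate for $\psi_-$, and the derivatives of $\psi_+-\psi_-$ are bounded and supported in $[\frac16,\frac13]$. The chain rule and (6) now give the claim with $A=810A_0$.

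**For (b).** We use $\psi_\pm'(v)\ge1/(8(2-v)^2)$ and consider two cases.

First suppose $\|x\|\le\frac34$. If every $z_\tau$ were at least $1$, then $f(x)\ge0.9-\frac9{16}>\frac13$. So there is a first index $t$ with $z_t<1$. Since $\chi(z_{t-1})=1$,
$$\langle\nabla f(x),u_t\rangle\ge\frac4{\sqrt d}\Big(\rho'(z_t)-\frac{z_t}8\Big)\ge\frac1{2\sqrt d}.$$
The last inequality uses $\rho'\ge\frac14$ when $z_t\in[-1,1)$, and $-z_t/8\ge\frac18$ when $z_t<-1$. The point $x'=x+\frac R4u_t$ has norm at most $R$. By (6), $\psi_\pm'(f(x))\ge\frac1{53}$. Thus $\langle\nabla F_{U,\pm}(x),x'-x\rangle\ge R/(424\sqrt d)$.

Now suppose $\|x\|>\frac34$. Let $\bar z_\tau$ be the projection of $z_\tau$ onto $[-2,2]$, and set $x'=\sum_\tau\bar z_\tau u_\tau/(4\sqrt d)$. Then $\|x'\|\le\frac12$. Whenever $\bar z_\tau\ne z_\tau$, we have $\partial_\tau\Sigma(z)=0$. Only the quadratic term therefore contributes to the directional derivative:
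$$\langle\nabla f(x),x'-x\rangle=2\langle x,x-x'\rangle\ge2\|x\|^2-\|x\|\ge\tfrac23\|x\|^2.$$
By (6), $2-f(x)\le5\|x\|^2$. Hence $\langle\nabla F_{U,\pm}(x),x'-x\rangle\ge1/(300\|x\|^2)\ge1/(300R^2)$.

**For (c).** The strict inequalities persist near $x$. There, all summands with index above $t$ vanish. So $f=f_U^{[t]}\le t/d\le\frac16$, and $\psi_+=\psi_-$ on this range. ∎

### B.2 A Layered MDP

Set $c_0=64\pi+34A$ and
$$R=\sqrt{\frac\Lambda{c_0H}},\qquad m=\Big\lfloor\Big(\frac{RH}{10^4\epsilon}\Big)^2\Big\rfloor,\qquad d=6m,\qquad\beta=\frac{256\epsilon}H.$$
By (4), $R\ge1$ and $\epsilon\le10^{-4}H/R^2$. Consequently,
$$m\ge1,\qquad\beta\le\frac1{16},\qquad\min\Big\{\frac R{\sqrt d},\frac1{R^2}\Big\}\ge\frac{4000\epsilon}H.\tag{7}$$
The layer width $w$ and the dimension $N_0$ will be chosen in Appendix B.3.

**States.** There are three absorbing states $\top,\circ,\bot$, with rewards $1,\gamma/4,0$. Their values are $H$, $\bar v:=\gamma H/4$, and $0$. The other states are $(i,j)$ for $1\le i\le n$ and $1\le j\le w$, and have reward zero. We call $i$ the layer. We identify every $(0,j)$ with $\top$.

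**Actions.** Every state has the same feasible set, which is also the action space:
$$\{(x,y):x\in\mathbb R^{N_0},\ \|x\|\le R,\ y\in[-1,1]^w\}.$$

**Hidden data.** Layer $i$ has an orthonormal $d$-tuple $U_i$ and a sign vector $b_i\in\{-1,1\}^w$. Put $b_0=(1,\dots,1)$, and define
$$\xi_i(y)=\frac1w\langle b_{i-1},y\rangle,\qquad\Gamma_i(y)=\sigma(4\xi_i(y)-1).$$
Thus $\Gamma_i=0$ when $\xi_i\le\frac14$, and $\Gamma_i=1$ when $\xi_i\ge\frac12$.

**Transitions.** Under action $(x,y)$, state $(i,j)$ moves

- to $\top$ with probability $\frac12\Gamma_i(y)F_{U_i,b_{ij}}(x)$;
- to $(i-1,h)$ with probability $\frac\beta{2w}(1+y_h)$, for each $h\le w$;
- to $\circ$ with probability $\frac\beta{2w}\sum_h(1-y_h)$;
- to $\bot$ with the remaining probability.

Probabilities with the same destination are added. The first three items sum to at most $\frac12+\beta<1$, so this is a transition kernel. For every policy,
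$$Q^\pi\big((i,j),(x,y)\big)=\frac{\gamma H}2\Gamma_i(y)F_{U_i,b_{ij}}(x)+\gamma\beta\bar v+\frac{\gamma\beta}{2w}\sum_{h=1}^w(1+y_h)\big(V^\pi(i-1,h)-\bar v\big).\tag{8}$$
The sum of the last two terms lies in $[0,\gamma\beta H]$, because it comes from transitions of total probability $\beta$.

**Lemma 4.** *This MDP satisfies the regularity conditions stated in Proposition 3.*

*Proof.* The rewards do not depend on the action. The transition probabilities are $C^2$ with bounded first and second derivatives. Hence (A1)-(A2) hold.

Parametrize a segment between feasible actions by $[0,1]$. Along it, the first two derivatives of $\Gamma_i$ are bounded by $16$ and $128\pi$. Those of $F_{U_i,b_{ij}}$ are bounded by $2RA$ and $4R^2A$. The other terms in (8) are affine. The second derivative of $Q^\pi$ along the segment therefore has absolute value at most
$$\frac H2(128\pi+64RA+4R^2A)\le c_0HR^2=\Lambda.$$
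This proves (B1).

At absorbing states and in layer $1$, $Q^\pi$ does not depend on $\pi$. This settles (B2) when $n=1$. For $n\ge2$, let $\nu$ be uniform on layers $1,\dots,n-1$, and let $\Delta=V^{\pi'}-V^\pi$. By (8), the left side of (B2) in layer $i\ge2$ is at most
$$\frac\beta w\sum_h|\Delta(i-1,h)|\le\beta\Big(\frac1w\sum_h|\Delta(i-1,h)|^q\Big)^{1/q}\le\beta(n-1)^{1/q}\|\Delta\|_{L^q(\nu)}.$$
It is also at most $\beta\|\Delta\|_\infty$. ∎

Call layer $i$ *aligned* under $\pi$ if $b_{ij}(V^\pi(i,j)-\bar v)\ge\gamma H/8$ for all $j$. Layer $0$ is always aligned.

**Lemma 5.** *Suppose layer $i-1$ is aligned under $\pi$.*

(a) *If $g^\pi(i,j)\le\epsilon$, then the action $\pi(i,j)=(x,y)$ satisfies $\Gamma_i(y)=1$ and $f_{U_i}(x)\ge\frac13$.*

(b) *If $g^\pi(i,j)\le\epsilon$ for every $j$, then layer $i$ is aligned.*

*Proof.* **For (a).** Consider the feasible direction $(0,b_{i-1}-y)$. It changes $\xi_i$ at rate $1-\xi_i(y)\ge0$, so the first term of (8) has nonnegative directional derivative. Moreover, $b_{i-1,h}-y_h=b_{i-1,h}(1-b_{i-1,h}y_h)$, and the last factor is nonnegative. Alignment then gives
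$$g^\pi(i,j)\ge\frac{\gamma\beta}2\big(1-\xi_i(y)\big)\frac{\gamma H}8\ge4\epsilon\big(1-\xi_i(y)\big).$$
Hence $\xi_i(y)\ge\frac34$ and $\Gamma_i(y)=1$.

Suppose $f_{U_i}(x)<\frac13$. Varying only $x$, and using Lemma 3(b) and (7), we get
$$g^\pi(i,j)\ge\frac{\gamma H}2\cdot\frac1{500}\cdot\frac{4000\epsilon}H\ge2\epsilon,$$
a contradiction.

**For (b).** Apply (8), part (a), and Lemma 3(a). If $b_{ij}=1$, then $V^\pi(i,j)\ge7\gamma H/16\ge\bar v+\gamma H/8$. If $b_{ij}=-1$, then $V^\pi(i,j)\le\gamma H(\frac1{16}+\beta)\le\bar v-\gamma H/8$. ∎

By induction over the layers,
$$\mathcal G_{\max}(\pi)\le\epsilon\quad\Longrightarrow\quad f_{U_n}(x)\ge\tfrac13\ \text{ for every action }(x,y)\text{ that }\pi\text{ uses in layer }n.\tag{9}$$

### B.3 Proof of Proposition 3

Let $J=\max\{1,\lfloor m/\ell\rfloor\}$. Since $m\ge\Lambda H/(2\cdot10^8c_0\epsilon^2)$,
$$J\ge\frac13\Big(1+\frac m\ell\Big)\ge c_1\Big(1+\frac{\Lambda H}{\ell\epsilon^2}\Big),\qquad c_1:=\frac1{6\cdot10^8c_0}.$$
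It suffices to consider an algorithm that runs for exactly $nJ-1$ iterations, since a shorter run can be padded. Append iteration $nJ$, in whose first round each state queries its output action.

Queries at absorbing states reveal nothing about the hidden data. The number of other queries is at most $Z:=n^2wJ\ell B$. Choose
$$w=\lceil64\ln(200n^2J\ell B)\rceil,\qquad N_0=d+\lceil128dR^2\ln(8dZ)\rceil.$$
The MDP has $nw+3$ states, which is of the stated order.

Draw all $U_i$ and $b_i$, for $1\le i\le n$, independently and uniformly. Fix the algorithm's random seed.

**A reference run.** Divide the iterations into $n$ consecutive stages of $J$ iterations each. Number the rounds within a stage by $t=1,\dots,J\ell$.

The hidden data enter the transitions of $(i',j)$ only through the product $\Gamma_{i'}(y)F_{U_{i'},b_{i'j}}(x)$. In the reference run, a query at $(i',j)$ in round $t$ of stage $i$ is answered by one of three rules:

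1. If $i'>i$, the product is replaced by $0$.
2. If $i'=i$ and $t\le m$, the product is replaced by $\Gamma_i(y)\psi_-(f_{U_i}^{[t]}(x))$.
3. Otherwise, the true answer is returned.

If the algorithm is undefined on some transcript, extend it arbitrarily within Definition 1.

Call a query under rule 1 *bad* if $\xi_{i'}(y)\ge\frac14$. Call a query under rule 2 *bad* if $z_\tau\ge\frac12$ for some $\tau\ge t$, where $z$ is computed from $U_i$. A query that is not bad receives its true answer, including the gradients. Under rule 1 this holds because $\Gamma_{i'}$ vanishes near $y$. Under rule 2 it follows from Lemma 3(c). By induction over rounds, if the reference run has no bad query, it coincides with the true run.

**Bad queries under rule 1.** Fix such a query at layer $i'>i$. The vector $b_{i'-1}$ enters the model only in layers $i'-1$ and $i'$. All answers so far in layer $i'$ follow rule 1 and do not use this vector.

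An answer so far in layer $i'-1$ can use it only if $i'-1=i$ and the answer was given after round $m$ of the current stage. In that case $J\ell>m$, which forces $J=1$. Such an answer belongs to the current iteration, so states in layer $i'$ cannot see it.

The queried $y$ is therefore independent of $b_{i'-1}$. Since $|y_h|\le1$, Hoeffding's inequality shows that the query is bad with probability at most $\exp(-w/32)$.

**Bad queries under rule 2.** The tuple $U_i$ enters the model only in layer $i$. Before stage $i$, the answers there follow rule 1. In rounds before $t$ of stage $i$, they use only the first $t-1$ vectors of $U_i$.

Condition on these vectors and on all hidden data other than $U_i$. The queried $x$ is then fixed. Each remaining vector of $U_i$ is uniform on the unit sphere of a subspace of dimension at least $N_0-d$.

For a uniform unit vector $u$ in $\mathbb R^D$, a fixed unit vector $v$, and $0\le\eta<1$, we have $\Pr(\langle u,v\rangle\ge\eta)\le\exp(-D\eta^2/2)$ (Ball, 1997, Lemma 2.2). Since $\|x\|\le R$, we apply this with $\eta=1/(8R\sqrt d)$. The query is bad with probability at most
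$$d\exp\Big(-\frac{N_0-d}{128dR^2}\Big)\le\frac1{8Z}.$$

**Completing the proof.** Using $w\exp(-w/64)\le24$ and the choice of $w$,
$$Z\exp(-w/32)\le24\,n^2J\ell B\exp(-w/64)\le\frac{24}{200}<\frac18.$$
By a union bound, with probability at least $3/4$ the reference run has no bad query and equals the true run.

The output actions are queried in round $(J-1)\ell+1\le m$ of stage $n$. On this event, Lemma 3(c) shows that every output action in layer $n$ has $f_{U_n}(x)\le\frac16$. By (9), the output has $\mathcal G_{\max}>\epsilon$.

This probability bound holds for every seed. Averaging over the seed gives a fixed choice of hidden data on which the algorithm fails with probability at least $3/4$. Lemma 4 supplies the regularity conditions. ∎

### B.4 Proof of Corollary 2

**For (i).** The upper bound is (3), plus the initial iteration described in Section 4.1. Condition (4) ensures $\epsilon\le2\Lambda$. For the lower bound, apply Proposition 3 with
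$$n=1+\Big\lfloor\Big(\frac{KH}{256\epsilon}\Big)^q\Big\rfloor\ge\frac12\Big(1+\Big(\frac{KH}{256\epsilon}\Big)^q\Big).$$
The coupling constant of the resulting MDP is at most $K$.

**For (ii).** The sup-norm coupling constant in Proposition 3 does not depend on $n$, and $n$ is arbitrary.

**For (iii).** The upper bound follows from Proposition 2 and $\Lambda\ge H$.

For the lower bound, use the construction with $n=1$, $\ell=1$, $w=M-3$, and accuracy $\epsilon'=\epsilon/\sqrt{M-3}$, which also satisfies (4). Rule 1 is never used when $n=1$, so the argument of Appendix B.3 holds for every $w\ge1$.

Consider an algorithm with fewer than $c_1(M-3)\Lambda H/\epsilon^2$ iterations. On some instance, with probability at least $3/4$, all its output actions in layer $1$ have $f_{U_1}\le\frac16$. Layer $0$ is aligned, so Lemma 5(a) shows that each of these $M-3$ states has gap above $\epsilon'$. Hence $\mathcal G>\epsilon$. ∎
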